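# Asymptotic Bias of Joint Likelihood Mixture Estimates via Exponential Tilting

Claude

*Autonomous unpublished manuscript*

Spatial scan analysis can require fitting many small samples with mixtures that share their components but have separate mixing coefficients. Priebe and Chen (2001) stated that, for exponential family components, the joint likelihood estimate of the shared parameters is asymptotically biased at almost every parameter value as the number of samples grows. They sketched an argument for normal components. We give a short, complete proof of the general case. The samples are independent, of fixed size, and drawn from one mixture of two or more distinct members of a minimal exponential family, with component parameters interior to the parameter set. Every maximizer of the joint likelihood then eventually stays a positive distance from the truth, unless the mixing coefficients are a root of a nonzero polynomial.

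KEY WORDS: Exponential family; Incidental parameters; Inconsistency; Mixture models; Profile likelihood; Spatial scan analysis.

A scan of an image produces many regions with few observations in each. One way to estimate the regional densities is to give them common mixture components, with parameter $\psi$, and to fit separate mixing coefficients $\lambda^i$ in each region. Maximizing over all of these at once yields the joint likelihood (JL) estimate. The number of *incidental* parameters $\lambda^i$ grows with the number of regions, and Neyman and Scott (1948) showed that such growth can spoil the estimate of a *structural* parameter such as $\psi$.

With one observation per region, JL is the classification likelihood, whose asymptotic bias was found by Marriott (1975) and Bryant and Williamson (1978). Theorem 1 of Priebe and Chen (2001) covers every fixed sample size, and theirs is the only argument for it that we know. Their sketch, for normal components, starts the EM algorithm near the global maximum and passes to the limit in its fixed-point equation for one mean. The resulting condition for unbiasedness is polynomial in the mixing coefficients. Such a condition defines a null set only if it is not an identity, and the sketch does not check this.

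We keep their polynomial idea but apply it to a simpler quantity: the bias $B$ of the fitted mean of the sufficient statistic in *one* region when $\psi$ is *known*. If $B\neq0$, then shifting all the natural parameters by one small vector raises the likelihood, so the maximum is not near $\psi$. Moreover, $B$ cannot vanish identically. When all the data come from the component with the most extreme mean, the fitted mean can err to one side only.

The ingredients are classical. Exponential family mixtures are closed under tilting, and the differential form of our tilting step is the first moment equation for maximum likelihood mixture fits (Behboodian 1970; Lindsay 1981). The bias of a range-preserving estimate at an extreme of its range is also familiar (Hoeffding 1983). Our contribution is to combine these facts so that no analysis of the JL estimating equations is needed.

Section 1 gives the model and the meaning of the theorem. Section 2 states two propositions and the theorem, and Section 3 discusses the argument. The proofs are in the Appendix.

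## 1. JOINT LIKELIHOOD FOR EXPONENTIAL FAMILY MIXTURES

### 1.1 The Model and the Estimate

Let

$$C(\xi;\eta)=h(\xi)\exp\{\eta'T(\xi)-A(\eta)\},\qquad \eta\in H\subset\mathbb R^k,$$

be a minimal $k$-parameter exponential family on the sample space $\{h>0\}$. We use the following standard facts (Brown 1986, chaps. 1–2). On the interior of the natural parameter space $H$, the function $A$ is smooth and strictly convex, and $T$ has mean $\nabla A(\eta)$ and finite variance. In particular, distinct interior points give distinct means.

Fix $m\ge2$, and let $S$ be the probability simplex with vertices $e_1,\dots,e_m$. For $\psi=(\psi_1,\dots,\psi_m)\in H^m$ and $\lambda\in S$, put

$$\alpha(\xi;\psi,\lambda)=\sum_{t=1}^m\lambda_tC(\xi;\psi_t).$$

Region $i=1,\dots,I$ supplies a sample $X^i=(\xi^i_1,\dots,\xi^i_{n^i})$ from $\alpha(\cdot;\psi,\lambda^i)$. All $N=\sum_i n^i$ observations are independent. Maximizing the log JL over the mixing coefficients gives

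$$G_I(\varphi)=\frac1N\sum_{i=1}^I\max_{w\in S}\sum_{j=1}^{n^i}\log\alpha(\xi^i_j;\varphi,w),\qquad\varphi\in H^m.$$

The JL estimate $\hat\psi_I$ is any maximizer of $G_I$ over a given set $\Psi\subset H^m$. Like Priebe and Chen, we take a maximizer to exist. (For normal components with unknown variances this calls for a restriction on $\Psi$, such as a lower bound on the variances.)

Let $\Psi^\circ$ be the set of interior points of $\Psi$ whose $m$ components are distinct. Our only condition on the true parameter is $\psi\in\Psi^\circ$. We write $\mu_t=\nabla A(\psi_t)$ and $\|\varphi-\psi\|=\max_t|\varphi_t-\psi_t|$, where $|\cdot|$ is the Euclidean norm.

### 1.2 Relation to the Original Statement

Priebe and Chen assume (1) nonorthogonality of $\psi$ and $\lambda$ and (2) the usual likelihood regularity conditions, with positive definite Fisher information. We do not need (1), and (2) implies our assumptions. Indeed, the regularity conditions place $\psi$ in the interior. A repeated component or a nonminimal family would leave $\alpha$ constant along some direction and so make the information singular.

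A smooth change of parameter, such as to normal means and variances, is harmless. Positive definite information makes it a local diffeomorphism, so (1) below carries over, and Appendix A.3 applies in either set of coordinates.

In their Equations (9) and (10), the estimate is replaced by a nonrandom limit, and the *asymptotic bias* is the difference between that limit and $\psi$. We prove a statement that does not presuppose a limit: for some constant $\delta>0$,

$$\liminf_{I\to\infty}\|\hat\psi_I-\psi\|\ge\delta\quad\text{with probability 1}.\tag{1}$$

Thus the estimate is inconsistent, and any probability limit differs from $\psi$. If that limit is nonrandom and $\Psi$ is bounded, it is also the limit of $E\hat\psi_I$.

Their phrase *almost surely* refers to the parameter $\theta=(\psi,\lambda_1,\dots,\lambda_{m-1})\in\mathbb R^d$, where $d=m(k+1)-1$. It is taken with respect to Lebesgue measure or any $\sigma$-finite measure that vanishes on $(d-1)$-dimensional manifolds. They name no smoothness class, and we read "manifold" in the topological sense. Only graphs are needed. Call a $\sigma$-finite Borel measure *nondegenerate* if it vanishes on every graph that expresses one coordinate as a continuous function of the others on an open set. Lebesgue measure is nondegenerate by Fubini's theorem.

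## 2. ASYMPTOTIC BIAS

### 2.1 Reduction to One Region

For a sample $x=(x_1,\dots,x_n)$, let $w(x;\psi)$ maximize the concave function $\sum_j\log\alpha(x_j;\psi,w)$ over $w\in S$. In case of ties, take the maximizer of least norm. This choice is Borel in $(x,\psi)$. It is the limit, as $\epsilon\downarrow0$, of the unique maximizers under the penalty $\epsilon|w|^2$, and these depend continuously on the numbers $C(x_j;\psi_t)$.

For a sample $X$ of size $n$ from $\alpha(\cdot;\psi,\lambda)$, define

$$B_n(\psi,\lambda)=\sum_{t=1}^m\{E\,w_t(X;\psi)-\lambda_t\}\,\mu_t.\tag{2}$$

**Proposition 1.** Let $\psi\in\Psi^\circ$, let the $n^i$ be bounded, and let the $\lambda^i\in S$ be arbitrary. Put $b_I=N^{-1}\sum_{i=1}^I n^iB_{n^i}(\psi,\lambda^i)$. There is a constant $c>0$ such that, with probability 1,

$$\|\hat\psi_I-\psi\|\ge c|b_I|^2-o(1)\qquad\text{as }I\to\infty,$$

however the components of $\hat\psi_I$ are labeled.

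**Proposition 2.** Let $\psi\in\Psi^\circ$ and $n\ge1$. Then $B_n(\psi,\lambda)$ is a polynomial in $\lambda$ of degree at most $n$, with coefficients that are Borel in $\psi$. If the index $s$ maximizes $|\mu_s|$, then $\mu_s'B_n(\psi,e_s)<0$.

These are proved in Appendixes A.1 and A.2.

### 2.2 Bias at Almost Every Parameter

As in the original theorem and its proof, a single $\theta$ now generates all the regions. The JL estimate still fits separate coefficients in each.

**Theorem 1.** In the model of Section 1.1, fix $n\ge1$ and let $n^i=n$ and $\lambda^i=\lambda$ for all $i$. The set

$$Z=\{(\psi,\lambda)\in\Psi^\circ\times S:\ B_n(\psi,\lambda)=0\}$$

is null for every nondegenerate measure. At every other point of $\Psi^\circ\times S$, (1) holds under every labeling of the components. That is, the JL estimate of $\psi$ is asymptotically biased almost surely, in the sense of Section 1.2.

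The proof is in Appendix A.3.

For example, take $n=1$ and two unit-variance normal components with means $0$ and $\Delta>0$. Then $w_2$ is almost surely the indicator of $\xi>\Delta/2$, and $B_1=\Delta\,\Phi(-\Delta/2)(2\lambda_1-1)$, where $\Phi$ is the standard normal distribution function. The theorem gives (1) whenever $\lambda_1\ne1/2$.

### 2.3 Nonhomogeneous Regions

The same proof covers finitely many classes of regions, such as background and target. Suppose that class $l$ has sample size $n_l$, mixing coefficients $\lambda^{(l)}$, and a limiting share $p_l$ of the observations. Then

$$b_I\longrightarrow\sum_l p_lB_{n_l}(\psi,\lambda^{(l)}).$$

By Proposition 2, this polynomial has a negative inner product with $\mu_s$ when every $\lambda^{(l)}$ equals $e_s$. It is therefore nonzero, whether the $\lambda^{(l)}$ vary freely or are constrained to be equal. Appendix A.3 then gives (1) off a null set of the corresponding parameter space.

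## 3. DISCUSSION

The proof compares values of the likelihood and never locates its maximum. It therefore needs no convergence theory for EM, no limit for $\hat\psi_I$, no uniqueness of the fitted coefficients, and no information matrix. The step missing from the original sketch, that the polynomial is nonzero, becomes a sign check at one vertex. All values of $m$, $k$, and $n$ and all minimal exponential families are treated together. Absolute continuity is not used, so discrete families are covered as well.

Like the original statement, Theorem 1 concerns the vector $\psi$. It does not say which coordinates are biased, and it makes no assertion at the points of $Z$.

## APPENDIX: PROOFS

### A.1 Proof of Proposition 1

Choose $r>0$ so that the ball $\|\varphi-\psi\|\le r$ lies in the interior of $\Psi$. For $u\in\mathbb R^k$ with $|u|\le r$, write $\psi+u=(\psi_1+u,\dots,\psi_m+u)$. For any $w\in S$,

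$$e^{u'T(\xi)}\alpha(\xi;\psi,w)=\sum_t w_te^{A(\psi_t+u)-A(\psi_t)}\,C(\xi;\psi_t+u)=M\,\alpha(\xi;\psi+u,\tilde w),\tag{A.1}$$

where $M=\sum_tw_te^{A(\psi_t+u)-A(\psi_t)}$ and $\tilde w\in S$ consists of the terms of this sum divided by $M$. Taylor's theorem for each of the $m$ exponentials gives a constant $K$, independent of $u$ and $w$, such that

$$\log M\le M-1\le u'\sum_tw_t\mu_t+K|u|^2.$$

Apply (A.1) in region $i$ with $w=w(X^i;\psi)$. The resulting $\tilde w$ is a candidate in the maximum that defines $G_I(\psi+u)$. Taking logarithms and summing, we obtain

$$G_I(\psi+u)-G_I(\psi)\ge-u'D_I-K|u|^2,\qquad D_I=\frac1N\sum_{i,j}\Big\{\sum_tw_t(X^i;\psi)\mu_t-T(\xi^i_j)\Big\}.\tag{A.2}$$

Next, let $L$ be a Lipschitz constant for $A$ on each ball $|\eta-\psi_t|\le r$. If $\|\varphi-\psi\|\le r$, then

$$C(\xi;\varphi_t)\le C(\xi;\psi_t)\exp\{\|\varphi-\psi\|(L+|T(\xi)|)\}$$

for every $t$. The same bound therefore holds for every mixture, so

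$$G_I(\varphi)-G_I(\psi)\le\|\varphi-\psi\|\,V_I,\qquad V_I=L+\frac1N\sum_{i,j}|T(\xi^i_j)|.\tag{A.3}$$

Because $ET(\xi^i_j)=\sum_t\lambda^i_t\mu_t$, we have $ED_I=b_I$. The regional contributions to the sums in $D_I$ and $V_I$ are independent and have bounded variances. By Kolmogorov's strong law, with probability 1, $D_I-b_I\to0$ and eventually

$$V_I\le V:=L+1+\max_tE_{\psi_t}|T|.$$

Let $\beta=2\max_t|\mu_t|>0$, so that $|b_I|\le\beta$. Fix $\epsilon>0$ with $\epsilon\beta\le r$ and $\epsilon K\le1/2$, and take $u=-\epsilon b_I$ in (A.2). Since $\psi+u\in\Psi$,

$$G_I(\hat\psi_I)-G_I(\psi)\ge\epsilon\,b_I'D_I-K\epsilon^2|b_I|^2\ge\tfrac12\epsilon|b_I|^2-o(1).$$

Relabeling the components of $\hat\psi_I$ does not change the left side. By (A.3), for large $I$, either $\|\hat\psi_I-\psi\|>r$ or $V\|\hat\psi_I-\psi\|\ge\frac12\epsilon|b_I|^2-o(1)$. The proposition follows with $c=\min\{r/\beta^2,\ \epsilon/(2V)\}$. ∎

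### A.2 Proof of Proposition 2

Expanding the joint density of $X$ gives

$$E\,w(X;\psi)=\sum_{t_1,\dots,t_n}\lambda_{t_1}\cdots\lambda_{t_n}\int w(x;\psi)\prod_{j=1}^nC(x_j;\psi_{t_j})\,dx.$$

The integrals do not involve $\lambda$, and they are Borel in $\psi$ by Tonelli's theorem. This proves the first assertion.

Now take $\lambda=e_s$. By (2),

$$\mu_s'B_n(\psi,e_s)=\sum_{t\ne s}E\,w_t(X;\psi)\;\mu_s'(\mu_t-\mu_s).$$

The means are distinct and $|\mu_s|$ is largest, so for $t\ne s$,

$$2\mu_s'(\mu_t-\mu_s)=|\mu_t|^2-|\mu_s|^2-|\mu_t-\mu_s|^2<0.$$

It remains to show that $w(X;\psi)\ne e_s$ with positive probability. Fix $t\ne s$. The densities $C(\cdot;\psi_t)$ and $C(\cdot;\psi_s)$ are distinct and have the same support. Hence the set on which the first exceeds the second has positive probability under the second. With positive probability, all $n$ observations fall in this set. Then $e_t$ has a larger likelihood than $e_s$, so $w(X;\psi)\ne e_s$. ∎

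### A.3 Proof of Theorem 1

Here $b_I=B_n(\psi,\lambda)$ for every $I$. Off $Z$, Proposition 1 gives (1) with $\delta=c|B_n(\psi,\lambda)|^2$.

By Proposition 2, $Z$ is the zero set of the Borel function $P=|B_n|^2$. For each $\psi\in\Psi^\circ$, this is a nonzero polynomial in $(\lambda_1,\dots,\lambda_{m-1})$. Its roots form a Lebesgue null set, so $Z$ is Lebesgue null by Fubini's theorem.

For a general nondegenerate measure $\nu$, pass to an equivalent finite measure and fix $\epsilon>0$. Apply Lusin's theorem to the $\psi$-marginal of $\nu$. The finitely many coefficients of $P$, extended by 0 off $\Psi^\circ$, then agree with continuous functions on $\mathbb R^{mk}$ outside a set of measure less than $\epsilon$. Let $\tilde P$ be the polynomial with these continuous coefficients.

Consider a zero $(\psi,\lambda)$ of $\tilde P$ with $\tilde P(\psi,\cdot)\not\equiv0$. Among the $\lambda$-derivatives of $\tilde P$ that do not vanish there, take one of lowest order. It has the form $\partial Q/\partial\lambda_t$, where $Q$ is $\tilde P$ or one of its derivatives and $Q(\psi,\lambda)=0$. Near this point $Q$ is continuous and strictly monotone in $\lambda_t$, so $\{Q=0\}$ is locally a continuous graph.

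Thus all such zeros lie in the finitely many sets $\{Q=0,\ \partial Q/\partial\lambda_t\ne0\}$. Each of these sets is covered by countably many continuous graphs and so is $\nu$-null. Hence $\nu(Z)\le\epsilon$, and $\epsilon$ was arbitrary. ∎
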